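# Consistent Estimation of the High-Dimensional Efficient Frontier from Dependent and Heavy-Tailed Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the three parameters of the mean-variance efficient frontier of $p$ assets from $n$ observations when $p/n\to c\in(0,1)$. Bodnar, Hautsch, Okhrin and Parolya obtained strongly consistent estimators for independent observations with independent components, $4+\varepsilon$ moments and a growth condition on the parameters. We replace both kinds of independence by mixing and nondegeneracy conditions, require only $2+\varepsilon$ moments, and allow every mean vector and positive definite covariance matrix. If the returns forget their past after $\ell\ge\log^2n$ periods, and $\ell$ is at most a small power of $n$, the minimax error is $n^{-\Theta(1/\log\ell)}$. Uniformly consistent estimation is possible if and only if $\ell=n^{o(1)}$, and our estimator is then strongly consistent. The assumptions cover vector linear processes, multivariate $t$ returns with infinite kurtosis and CCC-GARCH processes.

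## 1 Introduction

Consider $p$ assets whose returns have mean vector $\mu$ and covariance matrix $\Sigma$. The efficient portfolios of Markowitz (1952) lie on the parabola (Merton, 1972)
$$(R-R_{GMV})^2=s(V-V_{GMV}),$$
where
$$R_{GMV}=\frac{\mathbf 1'\Sigma^{-1}\mu}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad V_{GMV}=\frac1{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad s=\mu'\Sigma^{-1}\mu-\frac{(\mathbf 1'\Sigma^{-1}\mu)^2}{\mathbf 1'\Sigma^{-1}\mathbf 1}.$$
The first two parameters are the mean and variance of the global minimum variance portfolio, and $s$ is the slope.

The sample frontier is inconsistent when $p/n\to c\in(0,1)$. Bodnar, Hautsch, Okhrin and Parolya (2024), hereafter BHOP, find its bias in their Theorem 2.1 and remove it using the factor $1-p/n$. They assume that the observations are $\mu+\Sigma^{1/2}x_t$, where all coordinates of all $x_t$ are i.i.d. with $4+\varepsilon$ moments. They also assume that $\mathbf 1'\Sigma^{-1}\mathbf 1$ and $\mu'\Sigma^{-1}\mu$ are both of order $p^q$ with $q\ge1$. Two of their three simulation scenarios, with $t_3$ innovations and with CCC-GARCH returns, fall outside these assumptions.

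In other models the bias is not a function of $c$ alone. El Karoui (2010) computes it for elliptical observations, including heavy-tailed ones and a separable form of serial correlation; see also Kan and Lassance (2025). Hong, Li and Pan (2026) estimate quadratic forms in $\Sigma^{-1}$ for $p>n$ from independent observations whose quadratic forms concentrate. Chang and Kuchibhotla (2026) need no model for the cross-section, but work with independent observations, fourth moments and $p\log^2n=o(n)$.

We construct one estimator that needs no model for the dependence across assets or over time. It is strongly consistent under $2+\varepsilon$ moments, and its error matches a lower bound up to the constant in the exponent. The lower bound shows that serial dependence is far more costly in high dimensions. For fixed $p$, any memory $\ell=o(n)$ permits consistent estimation. For $p$ proportional to $n$, a memory of $n^{0.01}$ already rules it out.

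The estimator approximates $\Sigma^{-1}$ by a polynomial in $\Sigma$ and estimates its terms from independent subsamples. This idea is used by Kong and Valiant (2018) and is related to the higher-order estimators of Robins et al. (2008). It converges geometrically only if $\Sigma$ is known up to a constant factor in every direction. The sample covariance matrix does not provide this under heavy tails or dependence. Our main technical step constructs a matrix that does. The lower bound is a quantitative time-series counterpart of impossibility results for regression with $p\gg n$ by Verzelen and Gassiat (2018) and Kong and Valiant (2018).

Section 2 gives the assumptions, the estimator and the main theorem, and Section 2.1 gives the lower bounds. Section 3 verifies the assumptions in standard models. Section 4 concludes. The theorems are proved in the appendix (Section 5).

## 2 Consistent estimation of the efficient frontier under dependence

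Let $y_1,\dots,y_n\in\mathbb R^p$ be the returns, and put $\mathcal F_t=\sigma(y_1,\dots,y_t)$. Their law may change with $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. Fix $\varepsilon\in(0,2]$, $M\ge1$ and $\eta,\pi\in(0,1)$. The integer $\ell$ may depend on $n$.

**(A1)** The $y_t$ have a common distribution with mean $\mu$ and positive definite covariance matrix $\Sigma$. We put $x_t=\Sigma^{-1/2}(y_t-\mu)$.

**(A2)** $E|u'x_t|^{2+\varepsilon}\le M$ for all unit vectors $u$.

**(A3)** For every $t$ there is, on an enlarged probability space, a copy $(x_j^*)_{t+\ell\le j\le n}$ of $(x_j)_{t+\ell\le j\le n}$ that is independent of $\mathcal F_t$ and satisfies $P(\max_j|x_j-x_j^*|>1/n)\le n^{-3}$.

**(A4)** Almost surely, the conditional law of $x_t$ given $\mathcal F_{t-1}$ satisfies

- (i) $P(|u'x_t-\beta|\ge\eta\mid\mathcal F_{t-1})\ge\eta$ for all unit vectors $u$ and all $\beta\in\mathbb R$;
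- (ii) $P(|Qx_t|^2\ge\eta\operatorname{tr}Q\mid\mathcal F_{t-1})\ge\pi$ for all orthogonal projections $Q$ of rank at least $1/\eta$.

Assumption (A2) bounds a moment of standardized portfolio returns. Assumption (A3) defines the memory $\ell$ and becomes weaker as $\ell$ grows. By the coupling lemma of Berbee (1979), it holds if the $\beta$-mixing coefficient at lag $\ell$ is at most $n^{-3}$.

Assumption (A4) says that no portfolio return is almost perfectly predictable, and that returns do not concentrate near subspaces of large codimension. In the BHOP model, and in the other main examples of Section 3, it holds for every $\pi<1$ with a suitable $\eta$.

We measure the error of an estimator by
$$\mathcal L=\frac{|\hat R-R_{GMV}|}{\sqrt{(1+s)V_{GMV}}}+\left|\frac{\hat V}{V_{GMV}}-1\right|+\frac{|\hat s-s|}{1+s}.$$

To define our estimator, let $\ell\ge\log^2n$ and $p\le(\pi-4\delta)n$ for a fixed $\delta>0$. Put
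$$r=1+\frac\varepsilon2,\quad \gamma=\frac{(r-1)^2}{120},\quad J=\left\lceil\max\left(\frac1\delta,\frac4\gamma\right)\right\rceil,\quad m=\left\lfloor\frac{\gamma\log n}{30\log\ell}\right\rfloor,\quad n_1=\lfloor(1-\delta)n\rfloor .$$

**Step 1: a rough covariance estimator.** From the first $n_1$ dates form $N=\lfloor n_1/(\ell^2+\ell)\rfloor$ blocks of length $\ell^2$, separated by gaps of length $\ell$. Let $Y_b$ be the $p\times\ell^2$ matrix of returns in block $b$, centered by their block mean. Divide the blocks into $J^2$ classes whose sizes differ by at most one. For each set $\mathcal I$ of $J$ classes, let $S_{\mathcal I}$ be the sum of $Y_bY_b'/n$ over the blocks outside these classes. Define
$$A_0=\sum_{\mathcal I}S_{\mathcal I}^{-1},\qquad \widetilde S=\sum_{b=1}^NY_b(nI+Y_b'A_0Y_b)^{-1}Y_b',\qquad A=\lambda\widetilde S^{-1},\tag{2.1}$$
where $\lambda$ is the constant in Theorem 2.2 below.

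**Step 2: a polynomial correction.** From the dates $n_1+\ell,n_1+2\ell,\dots$ form $\ell$ disjoint batches. Each consists of groups $0,\dots,m$ of $2n_2$ observations, where $n_2=\lfloor(n-n_1)/(2\ell^2(m+1))\rfloor$. Put
$$\phi_0(z)=0,\qquad\phi_k(z)=\min\left\{1,\frac{n\ell^k}{z'Az}\right\}zz'\quad(k\ge1).$$

Fix a batch, and let $\bar y_0,\bar y_m$ be the means of groups $0$ and $m$. In group $j\in\{1,\dots,m-1\}$, pair the observations and form the $n_2$ differences $z=(y_t-y_{t'})/\sqrt2$. Let $S_{j,k}$ be the average of $\phi_k(z)-\phi_{k-1}(z)$ over them. Define
$$\widehat\Pi=\sum_{j=0}^{m-1}(-1)^j\binom m{j+1}\sum_{\substack{k_1,\dots,k_j\ge1\\k_1+\dots+k_j\le2m}}AS_{1,k_1}AS_{2,k_2}\cdots AS_{j,k_j}A,\tag{2.2}$$
where the inner sum is $A$ for $j=0$. This estimates the Neumann polynomial $\sum_{i<m}(I-A\Sigma)^iA$. The constraint on $k_1+\dots+k_j$ limits the product of the sizes of the observations in each term.

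**Step 3: the frontier.** In each batch estimate Merton's constants by
$$\hat a=\bar y_0'\widehat\Pi\bar y_m,\qquad\hat b=\tfrac12(\bar y_0'\widehat\Pi\mathbf 1+\mathbf 1'\widehat\Pi\bar y_m),\qquad\hat c=\mathbf 1'\widehat\Pi\mathbf 1 .$$
Let $\hat R,\hat V,\hat s$ be the medians over the batches of $\hat b/\hat c$, $1/\hat c$ and $\hat a-\hat b^2/\hat c$. Undefined quantities are set to zero.

The estimator is computable in polynomial time. Our main result is the following.

**Theorem 2.1.** *There are $\kappa,C>0$, depending only on $\varepsilon,M,\eta,\pi,\delta$, with the following property. If (A1)–(A4) hold, $p\le(\pi-4\delta)n$ and $\log^2n\le\ell\le n^\kappa$, then*
$$P\big(\mathcal L>Cn^{-\kappa/\log\ell}\big)\le Cn^{-2}.$$

The proof rests on a two-sided bound for $\widetilde S$ whose constants do not depend on $\ell$.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1 there is $\lambda>0$, depending only on the same constants, such that*
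$$P\big(\lambda\Sigma\preceq\widetilde S\preceq\lambda^{-1}\Sigma\big)\ge1-Cn^{-2}.$$

We may always increase $\ell$ to $\lceil\log^2n\rceil$. The Borel–Cantelli lemma therefore gives strong consistency.

**Corollary 2.1.** *Assume (A1)–(A4), $\ell=n^{o(1)}$ and $p/n\to c<\pi$. Then $\mathcal L\to0$ almost surely. If also $\mathbf 1'\Sigma^{-1}\mathbf 1$ and $\mu'\Sigma^{-1}\mu$ are of order $p^q$ for some $q\ge0$, then almost surely*
$$|\hat R-R_{GMV}|\to0,\qquad p^q|\hat V-V_{GMV}|\to0,\qquad p^{-q}|\hat s-s|\to0 .$$

The second assertion follows because $(1+s)V_{GMV}$, $p^qV_{GMV}$ and $p^{-q}(1+s)$ are then bounded. These are the limits that BHOP obtain for their corrected estimators. Section 3 shows that their assumptions imply ours for every $c<1$.

### 2.1 Optimality

Let $\mathcal P_n(\ell)$ be the set of laws satisfying (A1)–(A4). The infima below are over all estimators.

**Theorem 2.3.** *Let $p/n\to c\in(0,\infty)$ and $M\ge3/\pi$, and let $\eta$ be sufficiently small in terms of $\pi$ and $c$.*

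*(a) If $\log^2n\le\ell\le\sqrt n$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat V}\sup_{P\in\mathcal P_n(\ell)}P\big(|\hat V/V_{GMV}-1|\ge n^{-16/\log\ell}\big)\ge\tfrac12 .$$
*This remains true when the supremum is restricted to strictly stationary $\ell$-dependent processes with $I\preceq\Sigma\preceq12I$.*

*(b) If $c>\pi$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat V}\sup_{P\in\mathcal P_n(1)}P\big(|\hat V/V_{GMV}-1|\ge\tfrac14\big)\ge\tfrac12 .$$

Part (b) shows that the threshold $\pi$ for $c$ cannot be raised. Since $\mathcal P_n(\ell)$ increases with $\ell$, part (a) and Theorem 2.1 give the following characterization.

**Corollary 2.2.** *Let $0<c<\pi$, with $M$ and $\eta$ as in Theorem 2.3. An estimator with $\mathcal L\to0$ in probability, uniformly over $\mathcal P_n(\ell)$, exists if and only if $\log\ell/\log n\to0$. For $\log^2n\le\ell\le n^\kappa$, the minimax rate lies between $n^{-16/\log\ell}$ and $Cn^{-\kappa/\log\ell}$.*

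## 3 Models of asset returns

Assumptions (A1)–(A4) are preserved by invertible affine maps of the returns, since these change $x_t$ by an orthogonal matrix.

A sufficient condition for (A4), with any $\pi<1$, is
$$\sup_{|u|=1,\ \beta}P(|u'x_t-\beta|\le\rho\mid\mathcal F_{t-1})\le\omega(\rho),\tag{3.1}$$
where $\omega$ does not depend on $n$ and $\omega(\rho)\to0$ as $\rho\to0$. Part (i) is immediate. For (ii), choose an orthonormal basis of the range of $Q$. By Markov's inequality, with conditional probability at least $1-2\omega(\rho)$, at least half of the coordinates in this basis exceed $\rho$ in absolute value. Both (3.1) and (A4) may be checked with a larger filtration.

**The BHOP model and linear processes.** Let $x_t=\sum_{j\ge0}\Psi_jz_{t-j}$, where the $z_t$ have i.i.d. standardized entries with a bounded moment of order $2+\varepsilon$. Suppose that $\sum_j\Psi_j\Psi_j'=I$, that $\|\Psi_0^{-1}\|$ is bounded, and that $\|\Psi_j\|$ decays geometrically, all uniformly in $n$. The case $\Psi_0=I$ contains the BHOP model and their $t_3$ scenario.

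The Marcinkiewicz–Zygmund inequality gives (A2). Replacing the innovations up to time $t$ by independent copies gives (A3) with $\ell=\lceil\log^2n\rceil$ for large $n$. The Paley–Zygmund inequality gives (A4)(i).

For (ii), condition on the past innovations and write $Qx_t=Bz_t+a$, with $B=Q\Psi_0$ and $k=\operatorname{tr}Q$. Then $\|B\|\le1$ and $\operatorname{tr}B'B\ge k/C$. Applying (5.2) below to the diagonal terms and a variance bound to the others gives
$$E\big||Bz_t|^2-\operatorname{tr}B'B\big|\le Ck^{1/r}.$$
For $a\ne0$ we have $|Bz_t+a|^2\ge|Bz_t|^2-(a'Bz_t)^2/|a|^2$, and the subtracted term has mean at most one. Hence (ii) holds for every $\pi<1$ when $\eta$ is small enough.

**Normal scale mixtures.** Let $x_t=\sigma_tg_t$ be i.i.d., with $g_t\sim N(0,I)$ independent of $\sigma_t>0$. Suppose that $\sigma_t$ has a fixed law with $E\sigma_t^2=1$ and $E\sigma_t^{2+\varepsilon}<\infty$. Then (A2), (A3) and (3.1) hold. This covers every multivariate $t$ distribution with more than two degrees of freedom.

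**CCC-GARCH.** Consider the stationary process $y_{it}=\mu_i+h_{it}^{1/2}e_{it}$ with
$$h_{it}=\alpha_{0i}+(\alpha_{1i}e_{i,t-1}^2+\beta_{1i})h_{i,t-1}.$$
Here the $e_t$ are i.i.d. $N(0,\Omega)$, and the correlation matrix $\Omega$ has eigenvalues bounded away from zero and infinity. The coefficients are nonnegative, with $\alpha_{0i}>0$ and $\alpha_{1i}+\beta_{1i}\le\varrho<1$. The third scenario of BHOP has $\varrho=0.99$.

Rescale so that $Eh_{it}=1$. Then $\Sigma$ obeys the same eigenvalue bounds as $\Omega$, and $h_{it}\ge1-\varrho$. This gives (3.1).

For $r$ close to one, $\varrho(E|e_{it}|^{2r})^{1/r}<1$. Iterating the recursion then bounds $Eh_{it}^r$ uniformly. Since $E|w'(y_t-\mu)|^{2r}\le CE(\sum_iw_i^2h_{it})^r$, (A2) follows.

Finally, resampling the innovations up to time $t$ gives $E|h_{ij}-h_{ij}^*|\le2\varrho^{j-t-1}$, and hence $E|x_j-x_j^*|^2\le Cp\varrho^{j-t-1}$. Thus (A3) holds with $\ell=\lceil\log^2n\rceil$ for large $n$.

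Corollary 2.1 therefore applies to all three families for every $c<1$.

**Failure of the scalar correction.** Let $x_t$ be i.i.d., equal to $0$ with probability $1-\pi'$ and distributed as $N(0,I/\pi')$ otherwise. Our assumptions hold for every $\pi<\pi'$.

Let $\hat V_{GMV}$ be the plug-in estimator. After a rotation, $n\hat V_{GMV}/V_{GMV}$ is the residual sum of squares from regressing one coordinate of $x_t$ on the others and a constant. Given $\nu>p$ nonzero observations, it lies between variables distributed as $\chi^2_{\nu-p}/\pi'$ and $\chi^2_{\nu-p+1}/\pi'$. These bounds come from dropping the zero observations and the constant, respectively. For $c<\pi'$ it follows that
$$\frac{\hat V_{GMV}}{(1-p/n)V_{GMV}}\to\frac{1-c/\pi'}{1-c}\quad\text{in probability}.$$
The BHOP estimator is thus inconsistent under (A1)–(A4), and a different estimator is needed.

## 4 Conclusions

The efficient frontier can be estimated consistently in proportional dimension without independent observations, independent components or fourth moments. Under the nondegeneracy assumption (A4), the exact requirement on the memory is $\ell=n^{o(1)}$. For $\log^2n\le\ell\le n^\kappa$, the minimax error is $n^{-\Theta(1/\log\ell)}$.

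We have not determined the constant in this exponent, or the optimal rate for $\ell<\log^2n$. Faster rates are possible in particular submodels, such as independent Gaussian returns. The estimator uses $\ell$ and the constants in the assumptions, and its tuning was chosen for the proofs. We make no claim about its performance at moderate sample sizes.

## 5 Appendix

In the proofs of Theorems 2.1 and 2.2, constants depend only on $\varepsilon,M,\eta,\pi,\delta$. We assume that $n$ is large, since small $n$ can be absorbed into $C$. We take $\kappa$ small enough that
$$\ell^2\le N^\gamma,\qquad n\le N^{1+\gamma},\qquad n_2\ge n/\ell^3\ge\sqrt n,$$
and that $m$ exceeds a sufficiently large constant.

We use two known inequalities. First, let $0\preceq U_k\preceq aI$ be adapted $p\times p$ matrices, and let $E_{k-1}$ denote conditional expectation given the past. Then
$$P\Big(\exists k:\ \lambda_{\max}\Big(\sum_{j\le k}(U_j-2E_{j-1}U_j)\Big)\ge ta\Big)\le pe^{-t}.\tag{5.1}$$
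This is the maximal inequality for the trace-exponential supermartingale of Tropp (2011, Section 2), because $\log E_{j-1}e^{U_j/a}\preceq2E_{j-1}U_j/a$. Second, independent centered real variables satisfy (von Bahr and Esseen, 1965)
$$E\Big|\sum_i\xi_i\Big|^r\le2\sum_iE|\xi_i|^r,\qquad1\le r\le2.\tag{5.2}$$

Apply (A3) successively to the blocks in Step 1 and the single dates in Step 2. Generate each copy from its conditional law given the observations up to its last date, using fresh randomness. Each copy is then independent of the earlier copies. The copies for Step 2 are i.i.d. and independent of $\mathcal F_{n_1}$. With probability at least $1-n^{-2}$,
$$|x_t-x_t^*|\le1/n\quad\text{at all dates used}.\tag{5.3}$$
A star marks a quantity computed from the copies.

The estimator is unchanged if the returns and $\mathbf 1$ are both multiplied by $\Sigma^{-1/2}$. We work in these coordinates. Put
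$$X_b=\Sigma^{-1/2}Y_b,\qquad Z_b=X_b(nI+X_b'X_b)^{-1}X_b'.$$
Then $Z_b=\psi(X_bX_b'/n)$, where $\psi(x)=x/(1+x)$ is operator monotone. Moreover,
$$w'Z_bw=\min_{v,\beta}\Big\{\frac1n\sum_{t\in b}\big((w-v)'x_t-\beta\big)^2+|v|^2\Big\}.\tag{5.4}$$

The first two lemmas bound $\sum_bZ_b$ from above and below. For i.i.d. rank-one summands, upper bounds without logarithmic loss under $2+\varepsilon$ moments are due to Tikhomirov (2018). We need summands of growing rank, and start from the moving barrier of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013).

**Lemma 5.1.** *Let $T_1,\dots,T_N$ be independent $p\times p$ matrices with $0\preceq T_k\preceq I$ and rank at most $N^\gamma$, where $p\le N^{1+\gamma}$. Suppose that $E(u'T_ku)^r\le N^{-r}$ for all unit vectors $u$. Then*
$$P\Big(\Big\|\sum_kT_k\Big\|>C\Big)\le CN^{-3}.$$

**Proof.** By Minkowski's inequality,
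$$E(\operatorname{tr}BT_k)^r\le(\operatorname{tr}B/N)^r\qquad(B\succeq0).\tag{5.5}$$
Also $ET_k\preceq I/N$. Put $\alpha=(r-1)/10$.

*Most summands have a bounded sum.* Start with $D_0=0$ and define
$$H_k=\big((4+5k/N)I-D_{k-1}\big)^{-1},\qquad G_k=\big((4+5k/N)I-D_k\big)^{-1}.$$
Accept the index $k$ if
$$\|T_k^{1/2}H_kT_k^{1/2}\|\le\tfrac12\quad\text{and}\quad\operatorname{tr}(H_kT_kH_k)\le N^{1/4}.\tag{5.6}$$
Set $D_k=D_{k-1}+T_k$ if $k$ is accepted, and $D_k=D_{k-1}$ otherwise. By induction all $H_k$ and $G_k$ are positive definite, so $D_N\preceq9I$.

Let $U_k=2H_kT_kH_k$ for accepted $k$, and $U_k=0$ otherwise. The Woodbury identity gives $G_k\preceq H_k+U_k$, and the resolvent identity gives $H_k\preceq G_{k-1}-5H_k^2/N$. Since $E_{k-1}U_k\preceq2H_k^2/N$,
$$G_k+\frac1N\sum_{j\le k}H_j^2\preceq\frac14I+\sum_{j\le k}(U_j-2E_{j-1}U_j).\tag{5.7}$$
Taking expectations yields $N^{-1}\sum_jEH_j^2\preceq I/4$. The expected number of violations of the second condition in (5.6) is therefore at most $pN^{-1/4}$. By (5.1) and (5.7), $\max_k\|H_k\|\le N^{1/3}$ except with probability $O(N^{-4})$.

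Fix a projection $Q$ of rank at most $N^\gamma$. By (5.5),
$$\sum_kP\big(\operatorname{tr}QU_k>N^{-\gamma},\ \|H_k\|\le N^{1/3}\big)\le(2N^\gamma)^rN^{(\gamma-1/3)(r-1)}\sum_k\frac{E\operatorname{tr}QH_k^2}N\le N^{4\gamma-(r-1)/3}.$$
Apply (5.1) to $QU_kQ\,1\{\operatorname{tr}QU_k\le N^{-\gamma}\}$. Together with (5.7), this gives
$$P\big(\max_k\|QG_kQ\|>\tfrac12\big)\le2N^{4\gamma-(r-1)/3}.$$
As $T_k$ is independent of $G_{k-1}\succeq H_k$, we may take $Q$ to project onto the range of $T_k$. This bounds the probability that $k$ violates the first condition in (5.6). In total, the expected number of rejections is at most $N^{1-2\alpha}$.

Now restart the procedure on the remaining matrices whenever it has made $\lceil N^{1-\alpha}\rceil$ rejections. Each restart has conditional probability at most $N^{-\alpha}$. Except with probability $N^{-3}$, there are fewer than $\lceil3/\alpha\rceil$ restarts. The accepted matrices then have a bounded sum, and at most $N^{1-\alpha/2}$ indices are rejected.

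*The remaining summands.* Let $\mathcal R$ be an adapted set of at most $N^{1-a}$ indices, where $a\ge\alpha/2$. If this size bound holds only on an event, keep the first $\lfloor N^{1-a}\rfloor$ indices. Let $Q_k$ project onto the span of the ranges of $T_j$ with $j\in\mathcal R$ and $j<k$. Put
$$\mathcal R'=\{k\in\mathcal R:\operatorname{tr}Q_kT_k>N^{-\gamma}\}.$$
We have
$$T_k\preceq2Q_kT_kQ_k+2(I-Q_k)T_k(I-Q_k).$$
For $k\in\mathcal R$, the matrices $(I-Q_k)T_k(I-Q_k)$ have mutually orthogonal ranges, so their sum is at most $I$. By (5.1), the sum of $Q_kT_kQ_k$ over $\mathcal R\setminus\mathcal R'$ is at most $3I$, except with probability $O(N^{-4})$. Hence $\sum_{k\in\mathcal R\setminus\mathcal R'}T_k\preceq8I$.

By (5.5), the conditional probability that $k\in\mathcal R'$ is at most $N^{-(a-2\gamma)r}\le N^{-a-2\gamma}$, because $a(r-1)\ge6\gamma$. Thus $P(|\mathcal R'|\ge j)\le(eN^{1-a-2\gamma}/j)^j$, and
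$$|\mathcal R'|\le\max\{N^{1-a-\gamma},4/\gamma\}$$
except with probability $O(N^{-4})$. Start with the rejected indices and repeat this step. After at most $\lceil1/\gamma\rceil$ rounds, at most $4/\gamma$ matrices remain, each of norm at most one. ∎

The next proof uses Gaussian smoothing, in the manner of Oliveira (2016) and Mourtada (2022).

**Lemma 5.2.** *Let $\mathcal B$ be a nonrandom set of blocks covering at least $(p+\delta n)/\pi$ dates. There is a constant $c_0>0$ such that $\sum_{b\in\mathcal B}Z_b\succeq c_0I$ with probability at least $1-Cn^{-2}$.*

**Proof.** Let $\mathcal B_2$ consist of the last blocks of $\mathcal B$, covering $n'\in[\delta n/4,\delta n/2]$ dates. Let $\mathcal B_1$ be the rest.

Call a date regular if $|x_t|\le L\sqrt n$. We have $P(|x_t^*|>L\sqrt n/2)\le4/L^2$. For a large constant $L$, Hoeffding's inequality for the independent blocks and (5.3) show that at most $\eta\delta n/32$ dates in $\mathcal B$ are irregular, except with probability $Cn^{-2}$.

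Put $\sigma^2=\eta^3/(512L^2)$. Choose $\rho\in(0,1/4)$ and then $\theta\in(0,1)$ such that
$$10\rho^2/\sigma^2\le\eta\delta/128,\qquad3\theta\log(3/\rho)\le\eta\delta/256.\tag{5.8}$$

*The first blocks leave few small eigenvalues.* For a small constant $\tau>0$, let $B_t=\tau I+n^{-1}\sum x_jx_j'$, summed over the regular dates $j\le t$ of $\mathcal B_1$. Let $B$ be its final value, and put $k=\lceil\theta n\rceil$. We claim that $B$ has fewer than $k$ eigenvalues at most $2\tau$. We may assume $k\le p$.

Let $Q_t$ project onto eigenvectors for the $k$ smallest eigenvalues of $B_{t-1}$. By (A4)(ii), Azuma's inequality and the count of irregular dates, at least $p+\delta n/4$ regular dates of $\mathcal B_1$ satisfy $|Q_tx_t|^2\ge\eta\theta n$, except with probability $Cn^{-2}$. If the claim fails, each of these dates multiplies the determinant by
$$1+x_t'B_{t-1}^{-1}x_t/n\ge\eta\theta/(2\tau).$$
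On the other hand, $\operatorname{tr}(B-\tau I)\le L^2n$. Consequently
$$\left(\frac{\eta\theta}{2\tau}\right)^{p+\delta n/4}\le\det(B/\tau)\le\left(1+\frac{L^2n}{\tau p}\right)^p\le\tau^{-p}e^{2L^2n}.$$
This is impossible for small enough $\tau$, which proves the claim.

Let $M_b$ be $1/n$ times the centered scatter matrix of the regular observations in block $b$. Then $Z_b\succeq\psi(M_b)$. Since $\sum_b\operatorname{tr}M_b\le L^2n$, the $M_b$ together have at most $\theta n$ eigenvalues above $L^2/\theta$. Centering changes each scatter matrix by rank at most one. Hence
$$\sum_{b\in\mathcal B_1}Z_b\succeq\frac{B-\tau I-\Delta}{1+L^2/\theta},\qquad\operatorname{rank}\Delta\le\theta n+N\le2\theta n.$$
Put $\tau'=\tau/(1+L^2/\theta)$. The eigenvectors of $\sum_{b\in\mathcal B_1}Z_b$ with eigenvalues at most $\tau'$ therefore span a space $F$ of dimension at most $3\theta n$.

*The last blocks remove them.* Condition on the observations up to the end of $\mathcal B_1$, on the event $\dim F\le3\theta n$. Choose a $\rho$-net of the unit sphere of $F$ with at most $(3/\rho)^{3\theta n}$ points.

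Call a family $(w_b,\beta_b)_{b\in\mathcal B_2}$ flat if all $|w_b|\ge1/2$ and at most $\eta n'/2$ dates satisfy $|w_b'x_t-\beta_b|\ge\eta/2$, where $b$ is the block of $t$. By (A4)(i) and Chernoff's bound, a fixed family is flat with conditional probability at most $e^{-\eta n'/8}$.

Let $g_0$ and $g_b$, $b\in\mathcal B_2$, be auxiliary independent $N(0,\sigma^2I/n)$ vectors, and write $P_g$ for their law. Restrict each $\beta_b$ to the grid $(\eta/8)\mathbb Z\cap[-n,n]$. There are at most $(Cn)^N=e^{o(n)}$ choices. Fubini's theorem, Markov's inequality and (5.8) show that, except with probability $e^{-\eta n'/32}$,
$$P_g\big((w_0+g_0+g_b,\beta_b)_b\text{ is flat}\big)\le e^{-\eta n'/16}\tag{5.9}$$
for all net points $w_0$ and all grid choices.

Put $c_0=\min(\tau'\rho^2,\eta^3\delta/2048)$, and suppose that a unit vector $w$ satisfies $\sum_{b\in\mathcal B}w'Z_bw\le c_0$. Then $w$ is within $\rho$ of $F$, and hence within $3\rho$ of a net point $w_0$.

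Take the minimizers $v_b,\beta_b$ in (5.4). They satisfy $\sum_b|v_b|^2\le\rho^2$. All but $\eta n'/4$ dates of $\mathcal B_2$ are regular and have $|(w-v_b)'x_t-\beta_b|\le\eta/8$. In a block containing such a date, $|\beta_b|\le2L\sqrt n+1$. We can therefore move every $\beta_b$ to the grid while keeping these residuals at most $\eta/4$.

At a regular date, Chebyshev's inequality gives $P_g(|(g_0+g_b)'x_t|\ge\eta/4)\le\eta/16$. With $P_g$-probability at least $3/4$, this event occurs at no more than $\eta n'/4$ regular dates. Also, with $P_g$-probability tending to one, $w'(w-v_b+g_0+g_b)\ge1/2$ for all $b$. Thus
$$P_g\big((w-v_b+g_0+g_b,\beta_b)_b\text{ is flat}\big)\ge\tfrac12 .$$
This family arises from the one in (5.9) by shifting $(g_0,(g_b)_b)$ by a vector of squared length at most $10\rho^2$. The corresponding likelihood ratio has second moment at most $\exp(10\rho^2n/\sigma^2)$. By Cauchy–Schwarz,
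$$\tfrac14\le\exp(10\rho^2n/\sigma^2-\eta n'/16).$$
This contradicts (5.8) for large $n$. ∎

**Proof of Theorem 2.2.** After removing any $J$ classes, the blocks cover at least $(1-3\delta)n\ge(p+\delta n)/\pi$ dates. Since $Z_b\preceq X_bX_b'/n$, Lemma 5.2 gives $A_0\preceq CI$ and $\sum_bZ_b\succeq c_0I$. Here and below we discard events of total probability $O(n^{-2})$.

Lemma 5.1 applies to $Z_b^*/M$, by (A2) and the bound $u'Z_b^*u\le n^{-1}\sum_{t\in b}(u'x_t^*)^2$. The resolvent identity shows that $X\mapsto\psi(XX')$ is 1-Lipschitz in operator norm. By (5.3), $\sum_b\|Z_b-Z_b^*\|\le N\ell n^{-3/2}\le1$. Hence
$$c_0I\preceq\sum_bZ_b\preceq CI.$$
In view of (2.1), it remains to show for every $b$ that
$$C^{-1}(nI+X_b'X_b)\preceq nI+X_b'A_0X_b\preceq C(nI+X_b'X_b).\tag{5.10}$$
The second inequality follows from $A_0\preceq CI$.

For the first, let $Q$ project onto the range of $X_b^*$. Call a block $j\ne b$ exceptional if $\operatorname{tr}(QX_j^*X_j^{*\prime})/n>N^{-\gamma}$. Given $Q$, these events are independent, and their probabilities sum to at most $N(MN^{2\gamma-1})^r\le N^{-\gamma}$. There are thus fewer than $J$ exceptional blocks, except with probability $N^{-4}$. By (5.1), the sum of $QX_j^*X_j^{*\prime}Q/n$ over the nonexceptional blocks $j\ne b$ is at most $CI$, except with probability $O(N^{-4})$. Take a union bound over $b$.

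Choose $\mathcal I$ to contain the classes of $b$ and of its exceptional blocks. By (5.3), $w'S_{\mathcal I}w\le C$ for every unit vector $w$ in the range of $Q$.

For a unit vector $a$, put $z=X_ba$ and $z^*=X_b^*a$, so that $|z-z^*|\le1$. If $z^*\ne0$, take $w=z^*/|z^*|$. Then
$$|z|\le w'z+2\le(w'S_{\mathcal I}w)^{1/2}(z'S_{\mathcal I}^{-1}z)^{1/2}+2\le C(z'A_0z)^{1/2}+2 .$$
The final bound is trivial if $z^*=0$. This proves (5.10). ∎

**Proof of Theorem 2.1.** Condition on $\mathcal F_{n_1}$, on the event in Theorem 2.2. In our coordinates, $\lambda^2I\preceq A\preceq I$.

*Bias.* Let $z$ be a scaled difference of two copies, and put $\Sigma_k=E[\phi_k(z)-\phi_{k-1}(z)]$. These matrices are positive semidefinite and sum to $I$. For $k\ge2$, the integrand vanishes unless $z'Az>n\ell^{k-1}$, an event of probability at most $\ell^{1-k}$. Hölder's inequality gives $\|\Sigma_k\|\le C\ell^{(1-k)(1-1/r)}$. Thus $\|\Sigma_k\|\le16^{1-k}$ for all $k\ge1$.

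Let $\overline\Pi$ be (2.2) with every $S_{j,k}$ replaced by $\Sigma_k$. Without the constraint on the indices, it would equal $I-(I-A)^m$. Every omitted term has $\sum_i(k_i-1)>m$. For each $j$, the norms of these terms sum to at most
$$8^{-m}\Big(\sum_{k\ge1}2^{1-k}\Big)^j\le4^{-m}.$$
The binomial coefficients sum to at most $2^m$, so
$$\|\overline\Pi-I\|\le(1-\lambda^2)^m+2^{-m}=:\Delta_m.\tag{5.11}$$

*Random error in one batch.* Put
$$u_1=V_{GMV}^{1/2}\Sigma^{-1/2}\mathbf 1,\qquad u_0=\Sigma^{-1/2}(\mu-R_{GMV}\mathbf 1).$$
Then $|u_1|=1$, $|u_0|^2=s$ and $u_0'u_1=0$. Let $\bar x_0,\bar x_m$ be the means of $x_t$ in groups $0,m$. We study $v'\widehat\Pi w$ for the four choices
$$v\in\left\{u_1,\frac{u_0+\bar x_0}{\sqrt{1+s}}\right\},\qquad w\in\left\{u_1,\frac{u_0+\bar x_m}{\sqrt{1+s}}\right\}.$$

First use the copies, keeping $A$ fixed. Since $\|\phi_k\|\le Cn\ell^k$ and $n_2\ge n/\ell^3$, inequality (5.1) gives
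$$\|S^*_{j,k}\|\le\ell^{k+4}/2\qquad(j<m,\ k\le2m)$$
with probability $1-o(1)$. Each product in (2.2) therefore has norm at most $\ell^{6m}$. Markov's inequality gives $|v^*|,|w^*|\le2\ell^2$ with probability $1-o(1)$.

For vectors $f,g$ independent of group $j$, (5.2) and (A2) give
$$P\big(|f'(S^*_{j,k}-\Sigma_k)g|>n^{-\gamma}|f||g|\big)\le Cn^{r\gamma}n_2^{1-r}\le n^{-\gamma}.$$
In each product, replace the factors $S^*_{j,k_j}$ by their means one at a time. Each resulting difference has this form, because the groups are independent. There are at most $4m4^m=o(n^\gamma)$ differences. With probability $1-o(1)$,
$$|v^{*\prime}(\widehat\Pi^*-\overline\Pi)w^*|\le4m8^m\ell^{6m+4}n^{-\gamma}\le n^{-\gamma/2},$$
where we used $\ell^{15m}\le n^{\gamma/2}$. The variance of $v^{*\prime}\overline\Pi w^*$ is at most $C(1+p/n_2)/n_2=o(n^{-\gamma})$. Since $n^{-\gamma/2}\le2^{-m}$, (5.11) now yields
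$$|v^{*\prime}\widehat\Pi^*w^*-(Ev^*)'(Ew^*)|\le3\Delta_m\tag{5.12}$$
with probability $1-o(1)$. Call the batch good if all these bounds hold.

The map $\phi_k$ is $C(n\ell^k)^{1/2}$-Lipschitz. Indeed, $A^{1/2}\phi_k(z)A^{1/2}$ is the outer square of the projection of $A^{1/2}z$ onto the ball of radius $(n\ell^k)^{1/2}$. Under (5.3), it follows that $\|S_{j,k}-S_{j,k}^*\|\le C\ell^{k/2}n^{-1/2}$, while $v$ and $w$ change by at most $1/n$. In a good batch, replacing factors one at a time gives
$$|v'\widehat\Pi w-v^{*\prime}\widehat\Pi^*w^*|\le\ell^{15m}n^{-1/2}\le\Delta_m .$$

*The frontier parameters.* By (5.12), a good batch therefore satisfies
$$V_{GMV}\hat c=1+O(\Delta_m),\qquad V_{GMV}^{1/2}(\hat b-R_{GMV}\hat c)=O(\Delta_m\sqrt{1+s}),$$
$$\hat a-2R_{GMV}\hat b+R_{GMV}^2\hat c=s+O(\Delta_m(1+s)).$$
Moreover,
$$\hat a-\frac{\hat b^2}{\hat c}=\hat a-2R_{GMV}\hat b+R_{GMV}^2\hat c-\frac{(\hat b-R_{GMV}\hat c)^2}{\hat c}.$$
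Hence its three estimates have loss at most $C\Delta_m$.

The batches are good independently, each with conditional probability at least $0.9$. By Hoeffding's inequality, more than half are good except with probability $e^{-0.32\ell}\le n^{-2}$. The medians then have loss at most $3C\Delta_m$. Finally, $\Delta_m\le Cn^{-\kappa/\log\ell}$ for small enough $\kappa$. ∎

The lower bound needs one more lemma. Its proof uses the Gaussian representation of a spin system, as in Bauerschmidt and Bodineau (2019).

**Lemma 5.3.** *Let $K\succeq0$ be block tridiagonal, with $k$ diagonal blocks of size $N$. Suppose that all its blocks have norm at most $2\vartheta$, where $0<12\vartheta\le1$. For $f=(f_1,\dots,f_k)$, let $E_f$ denote expectation under the law on $\{-1,1\}^{kN}$ proportional to $\exp(h'Kh/2+f'h)$. If $f$ and $\tilde f$ differ only in their last block, then*
$$|E_fh_1-E_{\tilde f}h_1|\le2(12\vartheta)^{k-1}|f_k-\tilde f_k|.$$

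**Proof.** Give $(h,\xi)$ the density proportional to $\exp(-|\xi|^2/2+h'(K^{1/2}\xi+f))$. Then $h$ has the stated law, and $E(h\mid\xi)=\tanh(K^{1/2}\xi+f)$ coordinatewise.

The law of $\xi$ is strongly log-concave because $\|K\|\le6\vartheta\le1/2$. Its Langevin diffusion therefore converges to it in distribution. Multiplying that diffusion by $K^{1/2}$ gives
$$d\varphi_t=\big(K\tanh(\varphi_t+f)-\varphi_t\big)dt+\sqrt2K^{1/2}dW_t,\qquad\varphi_0=0,$$
with $E\tanh(\varphi_t+f)\to E_fh$. Define $\tilde\varphi_t$ using $\tilde f$ and the same Brownian motion. Then
$$\varphi_t-\tilde\varphi_t=\int_0^te^{-(t-u)}K\big(\tanh(\varphi_u+f)-\tanh(\tilde\varphi_u+\tilde f)\big)du .$$
In the norm $|z|_\circ=\max_j(12\vartheta)^{j-k}|z_j|$, the map $\tanh$ is 1-Lipschitz and $K$ has norm at most $1/2$. Hence $|\varphi_t-\tilde\varphi_t|_\circ\le|f-\tilde f|_\circ$ for all $t$. It follows that $|E_fh-E_{\tilde f}h|_\circ\le2|f-\tilde f|_\circ$, which gives the claim. ∎

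**Proof of Theorem 2.3.** Let $O$ be an orthogonal matrix with first column $\mathbf 1/\sqrt p$. We take $y_t=O(\zeta_t,\xi_t')'$, with $\zeta_t\in\mathbb R$ and $\xi_t\in\mathbb R^{p-1}$. Then $pV_{GMV}$ is the error variance of the best linear predictor of $\zeta_t$ from $\xi_t$.

(a) *Construction.* Put $k=\lceil8\log n/\log\ell\rceil$ and $d=\lfloor(p-1)/(k+1)\rfloor$. Note that $k=O(\log n/\log\log n)$. The parameters are a sign $U$ and vectors $v_0,\dots,v_k\in\mathbb R^d$.

Attach i.i.d. uniform marks to the integers, and let $i(t)$ be the position of the smallest mark in $\{t-\ell+1,\dots,t\}$. For $0\le j\le k$ and $i\in\mathbb Z$, take independent uniform signs $h_{j,i}$ and independent $N(0,I_d)$ vectors $e_{j,i},\tilde e_{j,i}$. Set $h_{k+1,i}=Uh_{0,i}$. With $i=i(t)$, form the vector with components
$$h_{0,i},\qquad(h_{j,i}+h_{j+1,i})v_j+e_{j,i}+\tilde e_{j,i}\quad(0\le j\le k),$$
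and pad it with zeros to dimension $p$. Add an independent $N(0,I_p)$ vector at each date to obtain $(\zeta_t,\xi_t')'$.

This process is strictly stationary, and its values from time $t+\ell$ onward are independent of $\mathcal F_t$. If all $|v_j|^2\le2$, then $I\preceq\Sigma\preceq12I$, and the added noise gives (3.1). Every portfolio return is a linear combination of independent signs and normal variables, so its kurtosis is at most 3. The law thus belongs to $\mathcal P_n(\ell)$.

Give $U$ the uniform prior, and the $v_j$ independent $N(0,I_d/d)$ priors. With prior probability tending to one,
$$\max_j\big||v_j|^2-1\big|\le n^{-1/3}.\tag{5.13}$$

*The frontier determines $U$.* Let $a_0,\dots,a_k$ be the standard basis of $\mathbb R^{k+1}$, and put $a_{k+1}=Ua_0$. The formula for linear prediction gives
$$pV_{GMV}=1+a_0'\Big(I+\frac13\sum_{j=0}^k|v_j|^2(a_j+a_{j+1})(a_j+a_{j+1})'\Big)^{-1}a_0\in[1,2].$$
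Let $\nu_U$ be this value when all $|v_j|=1$. The inverse is then $\frac35\sum_{i\ge0}(-\Gamma_U/5)^i$, where $\Gamma_U$ is the adjacency matrix of a cycle of length $k+1$ with one edge of sign $U$.

Only closed walks with odd winding number contribute to $\nu_1-\nu_{-1}$. Their lengths all have the parity of $k+1$, so their contributions have the same sign. The two shortest walks give
$$|\nu_1-\nu_{-1}|\ge12\cdot5^{-k-2}.$$
Under (5.13), $|pV_{GMV}-\nu_U|=O(n^{-1/3})=o(5^{-k})$. Also $5^{-k-2}\ge n^{-16/\log\ell}$, since $\ell\le\sqrt n$. An estimate with relative error below $n^{-16/\log\ell}$ therefore identifies $U$ by the nearer of $\nu_1,\nu_{-1}$.

*The data do not determine $U$.* Reveal the labels $i(t)$, and let $N$ now denote the number of distinct labels among $i(1),\dots,i(n)$. Since $P(i(t)\ne i(t+1))=2/(\ell+1)$, Markov's inequality gives, with probability tending to one,
$$\sqrt n\le n/\ell\le N\le(n/\ell)\sqrt{\log\log n}.$$
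On this event $N/d=o(\ell^{-1/2})$.

Let $h_j\in\{-1,1\}^N$ collect the signs at these labels. Also reveal $h_0$ and the $2N\times d$ matrices $W_0,\dots,W_k$, where $W_j$ has the rows $(h_{j,i}v_j+e_{j,i})'$ followed by the rows $(h_{j+1,i}v_j+\tilde e_{j,i})'$. The returns can be generated from the revealed data without knowing the parameters.

Put $\bar h_j=(h_j',h_{j+1}')'$. Given the signs, the columns of $W_j$ are i.i.d. $N(0,I+\bar h_j\bar h_j'/d)$, and different $W_j$ are independent. Since $|\bar h_j|^2=2N$, the likelihood is proportional to
$$\exp\Big(\frac12\sum_{j=0}^k\bar h_j'K_j\bar h_j\Big),\qquad K_j=\frac{W_jW_j'-\lambda_{\min}(W_jW_j')I}{d+2N}\succeq0 .$$
The singular values of a standard Gaussian $2N\times d$ matrix lie within $2\sqrt{2N}$ of $\sqrt d$ with probability at least $1-2e^{-N}$ (Davidson and Szarek, 2001). Hence, with probability tending to one,
$$\max_j\|K_j\|\le C\sqrt{N/d}\le\vartheta:=\ell^{-1/4}/12 .$$

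The posterior probability of $U$ is proportional to $\mathcal Z(1,U)$, where
$$\mathcal Z(t,U)=\sum_{h=(h_1,\dots,h_k)}\exp\big(h'Kh/2+tf'h_1+Ug'h_k\big).$$
Here $K$ is the matrix of the quadratic form $\sum_j\bar h_j'K_j\bar h_j$ with $h_0$ and $h_{k+1}$ set to zero, so it satisfies the assumptions of Lemma 5.3. The vectors $f,g$ come from the off-diagonal blocks of $K_0,K_k$ applied to $h_0$, so $|f|,|g|\le\vartheta\sqrt N$.

The symmetry $h\mapsto-h$ gives $\mathcal Z(0,1)=\mathcal Z(0,-1)$. The derivative of $\log\mathcal Z(t,U)$ in $t$ is the mean of $f'h_1$ under the corresponding spin law. Integrating over $t\in[0,1]$ and applying Lemma 5.3,
$$\left|\log\frac{\mathcal Z(1,1)}{\mathcal Z(1,-1)}\right|\le4\vartheta^2N(12\vartheta)^{k-1}\le n\ell^{-k/4}\le\frac1n .$$
Every rule for guessing $U$ thus has error probability at least $1/2-o(1)$. Together with (5.13) and the separation above, this proves (a).

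(b) Choose $\pi'\in(\pi,\min(c,1))$. Let $(e_t,\xi_t')'$ be i.i.d., equal to zero with probability $1-\pi'$ and distributed as $N(0,I_p/\pi')$ otherwise. Put $\zeta_t=\theta'\xi_t+\sigma e_t$ with $\sigma^2\in\{1,2\}$. For small $\eta$, these laws belong to $\mathcal P_n(1)$ for every $\theta$, and $pV_{GMV}=\sigma^2$.

With probability tending to one, at most $p-1$ observations are nonzero. The matrix $\Xi$ whose rows are their vectors $\xi_t'$ then has full row rank. Under the prior $\theta\sim N(0,\tau^2I)$, the corresponding $\zeta_t$ have conditional law
$$N\big(0,\tau^2\Xi\Xi'+\sigma^2I/\pi'\big).$$
For fixed $n$ and such $\Xi$, the total variation distance between the cases $\sigma^2=1$ and $\sigma^2=2$ tends to zero as $\tau\to\infty$. By dominated convergence, we can choose $\tau=\tau_n$ so that the two mixture laws are at distance $o(1)$. An estimate with relative error below $1/4$ identifies $\sigma^2$, and (b) follows. ∎

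## References

- Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.
- Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.
- Bodnar, T., Hautsch, N., Okhrin, Y. and Parolya, N. (2024). Consistent estimation of the high-dimensional efficient frontier. arXiv:2409.15103.
- Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.
- El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. *Ann. Statist.* 38.
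- Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.
- Kan, R. and Lassance, N. (2025). Optimal portfolio choice with fat tails and parameter uncertainty. *J. Financ. Quant. Anal.* 60.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*; arXiv:1805.01626.
- Markowitz, H. (1952). Portfolio selection. *J. Finance* 7.
- Merton, R. C. (1972). An analytic derivation of the efficient portfolio frontier. *J. Financ. Quant. Anal.* 7.
- Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.
- Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
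- Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.
- Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.* 2018.
- Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.
- Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
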